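\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\dsc}{\tilde S}
\newcommand{\err}{\textup{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dne}{d_{\textup{ne}}}
\newcommand{\EW}{\mathcal E_{\textup{WNN}}}
\newcommand{\EN}{\mathcal E_{\textup{NN}}}

\begin{document}

\title{Sharp Learning Bounds and Universal Consistency for\\
Weighted Distance Nearest Neighbor Condensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted condensing of a labeled sample keeps $k$ of its $n$ points, and weights them so that the weighted distance nearest neighbor rule recovers all $n$ labels. Gottlieb, Sharabi and Weiss proposed this model and bounded its generalization error. We determine the worst-case error, including its leading constant. At confidence $1-\delta$ it is asymptotic to
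$\frac1n\big(\lfloor\frac{3k-1}{2}\rfloor\ln\frac nk+\ln\frac1\delta\big)$,
uniformly as $k+\ln\frac1\delta=o(n)$. Without weights the coefficient is $k$, so a weight costs half as much as a retained point.

We use the upper bound to obtain a polynomial-time condensing rule that is Bayes consistent for every distribution and every measurable labeling on every separable metric space. We also show that no condensing rule with unit weights or nearest-enemy weights has this property.
\end{abstract}

\section{Introduction}

A nearest neighbor (NN) classifier stores a labeled sample and answers each query with the label of the closest stored point. To save space, \citet{hart} proposed to store only a subset that still classifies the whole sample correctly. This is known as condensing, and we call the stored points \emph{prototypes}. Condensing has a statistical benefit too, since a classifier that is described by few sample points and fits the others must generalize \citep{LW}.

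\citet{GSW} enriched the model by giving each prototype a weight, by which distances to it are divided. They showed that this weighted distance nearest neighbor (WNN) rule may need two prototypes where the NN rule needs linearly many. Their central statistical result (Theorem 4; we use the numbering of the arXiv version) limits the overfitting that the weights can cause. It states that with probability $1-\delta$, every WNN classifier with $k$ prototypes that fits a binary-labeled sample of size $n$ has error at most
\begin{equation}\label{eq:old}
\frac{2}{n-k}\Big(k\ln 2n+\ln\frac n\delta\Big).
\end{equation}
For weights that admit a permutation-invariant encoding by sample points, the stated bound is
\begin{equation}\label{eq:old-inv}
\frac{2}{n-k}\Big(k\ln\frac{2en}{k}+\ln\frac n\delta\Big).
\end{equation}
Bound \eqref{eq:old} is vacuous once $k\ge n/\ln n$. Their Bayes consistency results therefore rest on \eqref{eq:old-inv}, and concern one particular weighting, by the distance to the nearest point of another label. These results require an atomless distribution and a piecewise continuous labeling. For their efficient greedy heuristic, a tail condition is needed as well.

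\paragraph{Our Contribution}
We find the statistical price of weights to leading order (Section \ref{sec:properties}). For arbitrary weights and any countable label set, we prove an error bound with leading term
\[
\frac1n\Big(\Big\lfloor\frac{3k-1}{2}\Big\rfloor\ln\frac nk+\ln\frac1\delta\Big)
\]
(Theorem \ref{thm:upper}). It tends to zero whenever $k=o(n)$, with no assumption of permutation invariance. It also lowers the two leading constants of \eqref{eq:old-inv} from $2$ and $2$ to $3/2$ and $1$. We then show that this leading term is attained for every $k\ge2$, already with two labels in Euclidean space (Theorem \ref{thm:sharp}).

Next we turn to Bayes consistency (Section \ref{sec:heuristic}). We give a polynomial-time WNN condensing rule that is Bayes consistent in every separable metric space, with none of the three assumptions above (Theorem \ref{thm:universal}). For the greedy heuristic of \citet{GSW} we remove the conditions on tails and atoms, and in finite-dimensional normed spaces the continuity condition too (Theorem \ref{thm:greedy}).

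Finally, we show that universal consistency needs the extra freedom in the weights. For one fixed distribution on a compact space, at infinitely many sample sizes, \emph{every} condensing with unit or nearest-enemy weights keeps almost the whole sample and misclassifies almost all new points (Theorem \ref{thm:negative}).

\subsection{Related Work}

The closest work is \citet{GSW}.\footnote{The last step of the arXiv proof of \eqref{eq:old} and \eqref{eq:old-inv} appears to drop one of two counting factors, which would roughly double both bounds. We compare with the smaller values, as stated there.} \citet{SSL} recently accelerated the greedy heuristic by randomization, and rely on \eqref{eq:old-inv} for generalization. We know of no sharper upper bound for the model, and of no matching lower bound.

Once the prototypes are fixed, the weights that classify a given point correctly form a tropical halfspace. \citet{YTMM} computed the VC dimension of tropical hyperplanes. A dimension bound of this kind suffices for the order $k\ln(n/k)/n$, but it charges as much for a weight as for a prototype. Our saving comes from the upper bound theorem for polytopes. \citet{AGK} carried that theorem over to tropical polyhedra by deforming them into ordinary ones, and Lemma \ref{lem:lift} is a version of their deformation. We combine it with the vertex count of \citet{seidel}, the sampling technique of \citet{CS}, and a long ghost sample as in \citet{KPW}. Our lower bound is a coupon collector argument. The device of spending two parameters on each unseen point was used for halfspaces by \citet{ZH} and \citet{KL}, whose bounds are tight up to constant factors.

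Prototype rules that are universally Bayes consistent in separable metric spaces, even under label noise, were given by \citet{HKSW} and \citet{GW}. They relabel prototypes by majority vote and may misclassify sample points, so they are not condensing rules in Hart's sense. Our algorithm builds on the removal of conflicting points through matchings \citep{GKK} and on condensing by nets \citep{GKN}. The cone argument in Theorem \ref{thm:greedy} follows \citet{stone} and \citet{FM}. Our negative example lives on the space of \citet{preiss}, whose failure of the density theorem is known to defeat the classical nearest neighbor rules \citep{CG,KSW}.

\subsection{Preliminaries}

\paragraph{Setting.}
Throughout, $(\X,d)$ is a separable metric space, $\mu$ is a Borel probability measure on it, and $l:\X\to\Y$ is a Borel labeling with $\Y$ countable. As in \citet{GSW}, labels are noise-free. The sample $S$ consists of the first $n$ terms of an i.i.d.\ sequence $x_1,x_2,\ldots$ from $\mu$, with their labels. The error of a classifier $h$ is $\err(h)=\mu\{x:h(x)\ne l(x)\}$. Events that quantify over finitely many real weights are measurable for the completed product measure, which we use.

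\paragraph{Notation.}
We write $[k]=\{1,\ldots,k\}$, and $B(x,r)$ for an open ball. A set is \emph{$r$-separated} if its points are at pairwise distance at least $r$. Put
\[
s=s(k)=\Big\lfloor\frac{k-1}{2}\Big\rfloor,\qquad
\kappa=\kappa(k)=k+s=\Big\lfloor\frac{3k-1}{2}\Big\rfloor .
\]

\section{Condensing rules}\label{sec:rules}

Let $\dsc$ be a nonempty set of distinct sample points, and let $w:\dsc\to(0,\infty)$. The \emph{winner} at $x\in\X$ is the prototype $p\in\dsc$ minimizing $d(x,p)/w(p)$. Ties go to the prototype that occurs first in the sample. The WNN classifier $h_{(\dsc,w)}$ gives $x$ the label of its winner. Every prototype wins at itself, and unit weights give the NN rule.

We call $(\dsc,w)$ a \emph{condensing} of $S$, of size $|\dsc|$, if $h_{(\dsc,w)}$ labels every point of $S$ correctly. Its error is that of $h_{(\dsc,w)}$. A \emph{condensing rule} maps each sample to a condensing of it. The rule is \emph{Bayes consistent} for $(\mu,l)$ if its error tends to zero almost surely.

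An \emph{enemy} of $x\in S$ is a sample point with a different label, and $\dne(x)$ is the distance from $x$ to its nearest enemy. The \emph{nearest-enemy weights} are $w=\dne$. If the sample has only one label, then $\dne=\infty$, and all rules below simply return one point of weight $1$.

\section{Generalization properties of weighted condensing}\label{sec:properties}

In this section we first bound the error of all condensings at once, and then show that the leading term of the bound is exact.

\subsection{Learning bounds}

Fix distinct prototypes $p_1,\ldots,p_k$, with ties broken towards the smaller index. Write $h_w$ for the classifier with weights $w\in(0,\infty)^k$. Given points $z_1,\ldots,z_N\in\X$, not necessarily distinct, let
\[
\F=\big\{\{j\in[N]:h_w(z_j)\ne l(z_j)\}\;:\;w\in(0,\infty)^k\big\}
\]
be the family of error patterns. Although there are $k-1$ free parameters, we will see that the number of \emph{small} patterns grows only like $N^{s}$. The first step is to realize $\F$ by halfspaces in the simplex $\Delta=\{u\in[0,1]^k:\sum_iu_i=1\}$.

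\begin{lemma}\label{lem:lift}
Let $k\ge2$. There are affine functions $f_1,\ldots,f_N$ on the affine hull of $\Delta$, and for each $E\in\F$ a point $u_E$ in the relative interior of $\Delta$, such that $f_j(u_E)<0$ for $j\in E$ and $f_j(u_E)>0$ for $j\notin E$.
\end{lemma}

\begin{proof}
If $z_j$ is a prototype, it is always classified correctly, and we take $f_j\equiv1$. Consider the remaining $j$. For each $E\in\F$ fix weights $w^E$ that produce it, and multiply $w_i^E$ by $(1-\xi)^i$. For small $\xi>0$ this changes no winner at any $z_j$, and makes each winner the unique maximizer of $w^E_i/d(z_j,p_i)$.

There are finitely many pairs $(E,j)$. Hence there is an exponent $T$ such that, for all of them, the winner's value of $(w_i^E/d(z_j,p_i))^T$ exceeds the sum of the other $k-1$ values. Let $\sigma_{ij}=1$ if $l(p_i)=l(z_j)$, and $\sigma_{ij}=-1$ otherwise. The lemma holds with
\[
f_j(u)=\sum_{i=1}^k\frac{\sigma_{ij}\,u_i}{d(z_j,p_i)^T},
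\qquad u_E\ \text{proportional to}\ \big((w_1^E)^T,\ldots,(w_k^E)^T\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
For $k\ge2$ and $0<\rho<1$,
\[
\sum_{E\in\F}(1-\rho)^{|E|}\le\frac{2}{\rho^{k-1}}\cdot\frac{(N\rho+k)^s}{s!}.
\]
\end{lemma}

\begin{proof}
We work in the affine hull of $\Delta$, of dimension $D=k-1$. The inequalities of Lemma \ref{lem:lift} are strict, so they survive a small perturbation of the $f_j$. We may thus assume that the $N$ hyperplanes $\{f_j=0\}$ and the $k$ facet hyperplanes of $\Delta$ are in general position: any $D$ meet in one point, called a vertex, and no $D+1$ meet. Fix a linear height function that takes distinct values at the vertices.

The hyperplanes cut $\Delta$ into polytopal cells, and the points $u_E$ lie in the interiors of distinct cells. Let $v_E$ be the lowest vertex of the cell of $u_E$. Of the $2^D$ orthants formed at a vertex, only one has all its edges pointing up. Hence the $v_E$ are distinct. Also, $f_j(v_E)<0$ only if $j\in E$.

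Form $R\subseteq[N]$ by taking each index independently with probability $\rho$, and let
\[
\Pi=\{u\in\Delta:f_j(u)\ge0\text{ for all }j\in R\}.
\]
The point $v_E$ is a vertex of $\Pi$ if $R$ contains the at most $D$ indices with $f_j(v_E)=0$, and no index with $f_j(v_E)<0$. So the expected number of vertices of $\Pi$ is at least $\rho^D\sum_E(1-\rho)^{|E|}$.

For the opposite estimate we use the argument of \citet{seidel}. By general position, $\Pi$ is empty or a simple $D$-polytope. At each of its vertices there are $\lceil D/2\rceil=D-s$ edges that all point up or all point down. They span a face, of which the vertex is the lowest or the highest point. This face is the intersection of $s$ facets, so $\Pi$ has at most $2\binom{|R|+k}{s}$ vertices. Finally,
\[
\mathbb E\binom{|R|+k}{s}=\sum_{i=0}^s\binom Ni\rho^i\binom{k}{s-i}\le\frac{(N\rho+k)^s}{s!}.\qedhere
\]
\end{proof}

We now convert this count into a tail bound. A ghost sample of the usual length would lose a constant factor in the exponent, so we use a longer one.

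\begin{lemma}\label{lem:tail}
Fix $k\ge1$ prototypes. Let $n>k$, $m=n-k$ and $\tau>0$, and draw $m$ points independently from $\mu$. The probability that some $h_w$ is correct on all of them and has $\err(h_w)>\tau/m$ is at most
\[
e^{3k}\,(2+\tau/k)^{2k}\,(n/k)^s\,e^{-\tau}.
\]
\end{lemma}

\begin{proof}
Call this probability $P$. For $k=1$ there is only one classifier, and $P\le e^{-\tau}$. For $k\ge2$ put
\[
g=\lceil\tau/k\rceil,\qquad N=(g+1)m,\qquad t=\lfloor g\tau\rfloor,\qquad \rho=(g+1)^{-2},
\]
and extend the $m$ points to an i.i.d.\ sequence $z_1,\ldots,z_N$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \citep{KB}. Thus a classifier with error above $\tau/m$ errs on at least $t$ of the $gm$ new points with probability at least $1/2$, and
\[
P\le2\,\mathbb P\{\exists E\in\F:\ E\cap[m]=\emptyset,\ |E|\ge t\}.
\]
By exchangeability we may replace $[m]$ by an independent, uniformly random $m$-subset of $[N]$. Condition on $z_1,\ldots,z_N$. The random subset misses a given $E$ with $|E|\ge t$ with probability at most
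\[
\Big(1-\frac mN\Big)^{|E|}=\Big(\frac{g+1}{g+2}\Big)^{|E|}(1-\rho)^{|E|}\le e^{-t/(g+2)}(1-\rho)^{|E|}.
\]
Since $\tau\le kg$, we have $\frac{t}{g+2}\ge\tau-\frac{2\tau+1}{g+2}\ge\tau-2k$. Also $N\rho+k\le n$. Lemma \ref{lem:count} now gives
\[
P\le4\,e^{2k-\tau}(g+1)^{2k-2}\,\frac{n^s}{s!}.
\]
To finish, use $2\le g+1\le2+\tau/k$ and $k^s/s!\le e^k$.
\end{proof}

It remains to account for the choice of prototypes.

\begin{theorem}\label{thm:upper}
For every $(\X,d,\mu,l)$, every $n$ and every $0<\delta<1$, the following holds with probability at least $1-\delta$. Every condensing $(\dsc,w)$ of $S$, of any size $k<n$, satisfies
\begin{equation}\label{eq:new}
\err(h_{(\dsc,w)})\le\frac{A_k+2k\ln(1+A_k/k)+11k}{n-k},
\qquad\text{where}\quad
A_k=\Big\lfloor\frac{3k-1}{2}\Big\rfloor\ln\frac nk+\ln\frac1\delta .
\end{equation}
\end{theorem}

\begin{proof}
Fix $k$, put $a=A_k/k$, and let $\tau$ be the numerator in \eqref{eq:new}. Then $2+\tau/k\le13+3a\le13(1+a)$. The positions at which the prototypes first occur form one of $\binom nk\le(en/k)^k$ index sets. For each such set, condition on the points in those positions. If they are distinct, apply Lemma \ref{lem:tail} to the other $n-k$ points. It follows that \eqref{eq:new} fails for some condensing of size $k$ with probability at most
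\[
e^{4k}\,\big(13(1+a)\big)^{2k}\,(n/k)^{\kappa}\,e^{-\tau}=\delta\,(169\,e^{-7})^k\le\delta\,2^{-k}.
\]
Summing over $k$ proves the theorem.
\end{proof}

We have not optimized the lower-order terms. Since $2\ln(1+a)\le a/3+2$, the numerator in \eqref{eq:new} is at most $\frac43A_k+13k$. So \eqref{eq:new} is below \eqref{eq:old} for all $n$ and $\delta$ once $k\ge333$. It is below both \eqref{eq:old} and \eqref{eq:old-inv}, for all $k$ and $\delta$, once $n/k$ exceeds a (large) absolute constant.

\subsection{Matching lower bounds}

Let $\EW(n,k,\delta)$ be the infimum of all $\eps$ with the following property: for every $(\X,d,\mu,l)$, with probability at least $1-\delta$, all condensings of size at most $k$ have error at most $\eps$. Define $\EN(n,k,\delta)$ in the same way for unit weights.

\begin{theorem}\label{thm:sharp}
Uniformly over $k\ge2$ and $0<\delta\le1/2$, as $(k+\ln\frac1\delta)/n\to0$,
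\begin{align*}
\EW(n,k,\delta)&=\frac{1+o(1)}{n}\Big(\Big\lfloor\frac{3k-1}{2}\Big\rfloor\ln\frac nk+\ln\frac1\delta\Big),\\
\EN(n,k,\delta)&=\frac{1+o(1)}{n}\Big(k\ln\frac nk+\ln\frac1\delta\Big).
\end{align*}
Both lower bounds hold for two labels on finite subsets of Euclidean spaces.
\end{theorem}

In the construction, each prototype is chosen so as to misclassify one point that the sample missed. Each of $s$ pairs of weights is then tuned to misclassify one more.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Upper bounds.} For $k'\le k$ we have $A_{k'}\le A_k+\frac32k'\ln(k/k')\le A_k+k$. The function $k\ln(1+A/k)$ increases in both $k$ and $A$, and $A_k/k\ge\ln(n/k)\to\infty$. Hence Theorem \ref{thm:upper} gives $\EW\le(1+o(1))A_k/n$. With unit weights the prototypes determine the classifier. The classical union bound \citep{LW} then shows that error above $\eps$ occurs with probability at most $(en/k)^ke^{-\eps(n-k)}$, which bounds $\EN$ as claimed.

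\emph{The distribution.} We prove the lower bound for $\EW$. The same proof with $s=0$ and $\kappa=k$ uses only unit weights, and gives the lower bound for $\EN$. Fix $0<\zeta<1/4$ and put
\[
L=\ln\frac nk,\qquad M=\Big\lceil\frac{n}{(1-\zeta)(2k+s)L}\Big\rceil,\qquad Q=(2k+s)M,\qquad\beta=1-(2\delta)^{1/n}.
\]
The space has a point $x_0$ of mass $\beta$, and $Q$ points of mass $(1-\beta)/Q$ each. The latter are arranged in $k$ \emph{rows} and $s$ \emph{lines}. Row $i$ consists of points $p_{ij}$ and their \emph{partners} $a_{ij}$, for $j\in[M]$. Line $t$ consists of points $b_{tj}$, for $j\in[M]$. The label of $p_{ij}$ is $+1$ for $i<k$ and $-1$ for $i=k$, and its partner has the opposite label. The point $x_0$ and all line points have label $+1$.

\emph{The metric.} Let $C=5M$. We define a symmetric cost $c$ on pairs of distinct points.
\begin{itemize}[noitemsep,leftmargin=*]
\item If neither point is on a line, the cost is $0$ for equal labels and $C$ for different labels, except that $c(a_{ij},p_{ij})=c(x_0,p_{kj})=-C$ for all $i,j$.
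\item If at least one point is on a line, the cost is $2C$, except that for all $t,j,j'$,
\[
c(b_{tj},p_{2t-1,j'})=C+j,\quad c(b_{tj},p_{2t,j'})=C-j,\quad c(b_{tj},p_{kj'})=C,\quad c(b_{tj},b_{tj'})=0 .
\]
\end{itemize}
These rules do not conflict, since $2s<k$. For distinct points set $d=e^{\xi c}$, with $\xi>0$. As $\xi\to0$ the distances tend to those of a regular simplex, whose Gram matrix about a vertex is positive definite. So for small $\xi$ the space embeds isometrically in a Euclidean space. Write the weights as $w=e^{\xi u}$. The winner at a non-prototype $x$ is then the prototype $p$ with the lowest \emph{score} $c(x,p)-u(p)$.

\emph{The sample.} With probability $2\delta$ the sample misses $x_0$. Condition on this event, so that the sample is i.i.d.\ uniform on the other $Q$ points. Call a row \emph{good} if it has a sampled $p_{ij}$ whose partner is unsampled. Call a line \emph{good} if it has an unsampled point.

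A given point is unsampled with probability $\pi=(1-1/Q)^n$. Two given points are both unsampled with probability $(1-2/Q)^n\le\pi^2$. So the number of unsampled points among $M$ given ones has mean $M\pi$ and variance at most $M\pi$, and it vanishes with probability at most $1/(M\pi)$. A row is good if some partner in it is unsampled and no pair $p_{ij},a_{ij}$ is wholly unsampled. Hence each row or line fails to be good with probability at most
\[
\phi=\frac1{M\pi}+M\pi^2 .
\]
Uniformly in $k$, we have $M=e^{(1+o(1))L}$, $n/Q=(1-\zeta+o(1))L$ and $\pi=e^{-(1-\zeta+o(1))L}$. Therefore $\phi\to0$.

For $t\in[s]$, let \emph{group} $t$ consist of rows $2t-1$ and $2t$ and line $t$. Each remaining row, row $k$ among them, forms a group by itself. A group is good if all its members are. By Markov's inequality, with probability at least $3/4$ at most $4\phi\kappa$ of the $\kappa$ rows and lines are not good. So with conditional probability at least $3/4-4\phi>1/2$, both of the following hold: the groups of rows $1$ and $k$ are good, and at least $(1-12\phi)\kappa$ rows and lines lie in good groups. We assume this from now on. The unconditional probability of the event exceeds $\delta$.

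\emph{The condensing.} From each row of each good group, take as prototype one sampled $p_{ij}$ with an unsampled partner. For each good group $t\in[s]$, choose an unsampled point $b_{tr}$, where $r=r(t)$. Set $u=r-\frac12$ on the prototype of row $2t-1$, and $u=-r-\frac12$ on that of row $2t$. For each group $t\in[s]$ that is not good, take as prototype one sampled point of line $t$, if there is one. All values of $u$ not yet specified are $0$.

There are at most $k$ prototypes, and $|u|\le M+\frac12$. Rows $1$ and $k$ supply prototypes of both labels. We examine the points that are not prototypes.
\begin{itemize}[leftmargin=*]
\item At $x_0$, and at the partner of a prototype, one prototype of the wrong label scores at most $-C+M+\frac12$. All others score at least $-M-\frac12$. These points are misclassified.
\item At any other row point, a prototype of the right label scores at most $M+\frac12$. Those of the wrong label score at least $C-M-\frac12$. These points are classified correctly.
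\item At $b_{tj}$ in a good group, the two positive prototypes of the group score $C+\frac12\pm(j-r)$. The negative prototype scores $C$, and all others score more than $C$. So $b_{tj}$ is misclassified exactly when $j=r$.
\item At a sampled $b_{tj}$ in a group that is not good, the prototype from line $t$ scores $0$ and all others score at least $C$. This point is classified correctly.
\end{itemize}
Every sample point is thus labeled correctly, and we have a condensing. It errs at $x_0$, and at one point in each row and line of a good group. Its error is therefore at least
\[
\beta+(1-\beta)(1-12\phi)\frac\kappa Q .
\]
Since $\ln(1/\delta)=o(n)$, we have $\beta\to0$ and $n\beta=(1-o(1))\ln\frac1{2\delta}$. As $\kappa L\to\infty$, the error is at least $(1-\zeta-o(1))(\kappa L+\ln\frac1\delta)/n$. Letting $\zeta\to0$ completes the proof.
\end{proof}

\section{Heuristics for WNN, and their consistency}\label{sec:heuristic}

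Theorem \ref{thm:upper} reduces Bayes consistency to a statement about size alone, however the weights are chosen.

\begin{corollary}\label{cor:size}
A condensing rule whose output almost surely has size $o(n)$ is Bayes consistent.
\end{corollary}

\begin{proof}
Take $\delta=n^{-2}$. By the Borel--Cantelli lemma, \eqref{eq:new} almost surely holds for all large $n$. Its right side is at most $(3A_k+11k)/(n-k)$, which tends to zero when $k/n\to0$.
\end{proof}

We now describe a heuristic that always achieves sublinear size. We then return to nearest-enemy weights, and examine how far they can go.

\subsection{Heuristic}

A prototype of very small weight affects no sample point but itself. We can therefore set aside the points that lie close to an enemy, condense the rest by a net, and restore the former with small weights. Algorithm \ref{alg:patch} does this at every scale and keeps the smallest result. In it $S$ is treated as a set, and $d_{\min}$ and $d_{\max}$ are its least and greatest positive distances. A direct implementation takes time $O(n^4)$.

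\begin{algorithm}[ht]
\caption{Net with light exceptions}\label{alg:patch}
\begin{algorithmic}
\State Input: Labeled set $S$
\For{$\gamma\in\{d(x,x'):x,x'\in S,\ x\ne x'\}\cup\{\infty\}$}
  \State Join two points of $S$ if their labels differ and their distance is less than $\gamma$
  \State $V_\gamma\gets$ the vertices of a maximal matching in this graph
  \State $T_\gamma\gets$ a maximal $\gamma$-separated subset of $S\setminus V_\gamma$
\EndFor
\State Choose $\gamma$ minimizing $|T_\gamma|+|V_\gamma|$
\State return $T_\gamma\cup V_\gamma$, with weight $1$ on $T_\gamma$ and weight $d_{\min}/(2d_{\max})$ on $V_\gamma$
\end{algorithmic}
\end{algorithm}

The output is a condensing. Indeed, let $x\in S$ not be a prototype. Its nearest point in $T_\gamma$ is at distance less than $\gamma$ and at most $d_{\max}$, while its weighted distance to each point of $V_\gamma$ is at least $2d_{\max}$. So the winner lies in $T_\gamma$, at distance less than $\gamma$ from $x$. Both points are unmatched, and by maximality of the matching their labels agree.

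\subsection{Bayes Consistency}

The following standard consequence of regularity replaces any continuity assumption on $l$.

\begin{lemma}\label{lem:core}
For every $\eps>0$ there are $\gamma>0$ and a totally bounded Borel set $K$ with $\mu(K)>1-\eps$, such that differently labeled points of $K$ are at distance at least $\gamma$.
\end{lemma}

\begin{proof}
Borel probability measures on metric spaces are inner regular with respect to closed sets. So we can choose closed sets $F_y\subseteq l^{-1}(y)$, for finitely many labels $y$, of total mass above $1-\eps/2$. Each point of $F_y$ is at positive distance from the union of the other sets. For small $\gamma$, the points for which this distance is at least $\gamma$ still have total mass above $1-\eps/2$. By separability, for each $i\ge1$ some finite union of balls of radius $1/i$ has mass at least $1-\eps2^{-i-1}$. Let $K$ consist of the retained points that lie in all these unions.
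\end{proof}

Below, $b_n$ denotes the number of sample points outside $K$. By the strong law of large numbers, almost surely $b_n\le\eps n$ for all large $n$. By total boundedness, for each $r>0$ the $r$-separated subsets of $K$ have bounded size.

\begin{theorem}\label{thm:universal}
For every separable metric space, every distribution and every measurable labeling, the output of Algorithm \ref{alg:patch} almost surely has size $o(n)$. Hence the algorithm is Bayes consistent. So is every condensing rule whose size is within a constant factor of the minimum.
\end{theorem}

\begin{proof}
Fix $\eps$, and take $K$ and $\gamma$ from Lemma \ref{lem:core}. Let $\gamma'$ be the least scale tried by the algorithm with $\gamma'\ge\gamma$. Two sample points are at distance less than $\gamma'$ exactly when they are at distance less than $\gamma$. So every edge at scale $\gamma'$ has an endpoint outside $K$, and $|V_{\gamma'}|\le2|V_{\gamma'}\setminus K|$. Moreover $T_{\gamma'}\cap K$ is $\gamma$-separated. Thus the output has size at most $2b_n+O(1)$. As $\eps$ is arbitrary, the size is $o(n)$ almost surely, and both claims follow from Corollary \ref{cor:size}.
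\end{proof}

We turn to the greedy heuristic of \citet{GSW}. It covers $S$ by balls $B(x,\dne(x))$ with $x\in S$, always choosing one that contains the most uncovered points. It returns the centers with nearest-enemy weights. This is a condensing, since each sample point has weighted distance below $1$ to a center of its own label, and at least $1$ to all centers of other labels. Condition (a) below is the consequence of piecewise continuity that is used in the proof of their Theorem 5.

\begin{theorem}\label{thm:greedy}
The greedy heuristic is Bayes consistent under either of the following conditions:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\mu$-almost every $x$ is the center of a ball on which $l=l(x)$ holds $\mu$-almost everywhere;
\item $\X$ is a subset of a finite-dimensional normed space, and $\mu$ and $l$ are arbitrary.
\end{enumerate}
The same holds for a smallest condensing with nearest-enemy weights.
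\end{theorem}

\begin{proof}
Let $c_n$ be the least number of balls $B(x,\dne(x))$ that cover $S$. Each greedy step covers at least a $1/c_n$ fraction of the uncovered points. So for any $0<\theta<1$, at most $\theta n$ points remain after $\lceil c_n\ln(1/\theta)\rceil$ steps, and the output has size at most $\lceil c_n\ln(1/\theta)\rceil+\theta n$. By Corollary \ref{cor:size}, all claims follow if $c_n=o(n)$ almost surely. Fix $\eps$, and take $K$ and $\gamma$ from Lemma \ref{lem:core}.

(a) Let $U_r=\{x:\mu(B(x,r)\cap\{l\ne l(x)\})=0\}$. For small $r$ we have $\mu(K\cap U_r)>1-\eps$. Almost surely, every sample point in $U_r$ has $\dne\ge r$. So the balls centered on a maximal $r$-separated subset of $S\cap K\cap U_r$ cover that set, and there are $O(1)$ of them. Every other sample point lies in its own ball. Hence $c_n\le\eps n+O(1)$ for large $n$.

(b) Partition the unit sphere into finitely many sets of diameter less than $1$, say $C_0$ of them. Assign to each sample point one nearest enemy. For $z\in S$, divide the points $x$ assigned to $z$ into $C_0$ classes, according to the direction of $x-z$. Let $p$ be a member of a class farthest from $z$, and let $x$ be any member. Write $p-z=Rv$ and $x-z=rv'$, with unit vectors $v,v'$ and $0<r\le R$. Then
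\[
\|p-x\|\le(R-r)+r\|v-v'\|<R=\dne(p).
\]
So $C_0$ balls cover the points assigned to $z$. It follows that $(1+C_0)b_n$ balls cover all sample points that lie outside $K$ or are assigned to a point outside $K$. The remaining points lie in $K$ and have $\dne\ge\gamma$, so $O(1)$ balls cover them, as in (a). Hence $c_n\le(1+C_0)\eps n+O(1)$ for large $n$.
\end{proof}

\subsection{Limits of unit and nearest-enemy weights}

Some hypothesis is needed in Theorem \ref{thm:greedy}. The next theorem applies to every choice of prototypes. It therefore covers minimum NN condensing, both rules of \citet{GSW}, and the randomized condensing rule of \citet{SSL}.

\begin{theorem}\label{thm:negative}
For every $0<\eta<1$ there are a compact metric space, a distribution, a binary labeling and sample sizes $n_1<n_2<\cdots$ with the following property. Almost surely, for all large $j$, every condensing of the first $n_j$ points with unit weights or with nearest-enemy weights has size above $(1-\eta)n_j$ and error above $1-\eta$.
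\end{theorem}

By Theorem \ref{thm:universal}, on this same distribution Algorithm \ref{alg:patch} has size $o(n)$ and error $o(1)$.

\begin{proof}[Proof of Theorem \ref{thm:negative}]
We use the tree of \citet{preiss}, as presented by \citet{KSW}, with our own parameters. Each node of depth $i-1$ has $N_i$ children, joined to it by edges of length $2^{-i}$. The space consists of the nodes of depth at least $1$ and the infinite branches, which we call leaves, under the path metric. It is compact, and a node of depth $i$ is at distance $2^{-i}$ from the leaves below it. Nodes have label $-1$ and leaves have label $+1$. The nodes of depth $i$ share a mass $\alpha_i$ equally. The remaining mass is spread over the leaves by the uniform product measure.

Start with $N_1=2$, $\alpha_1=\eta/2$ and $n_0=1$. Given $N_1,\ldots,N_j$ and $\alpha_j$, choose $n_j>n_{j-1}$ so large that $n_j$ draws include every node of depth $j$ with probability at least $1-2^{-j}$. Then set
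\[
\alpha_{j+1}=\frac{\eta\,2^{-j-1}}{n_j},\qquad N_{j+1}=2^jn_j^2 .
\]
The leaves have total mass $\lambda>1-\eta$, and $\sum_{i>j}\alpha_i\le2^{-j}/n_j$. Each of the following statements about the first $n_j$ points fails with probability at most $2^{-j}$:
\begin{itemize}[noitemsep,leftmargin=*]
\item every node of depth $j$ is sampled;
\item no deeper node is sampled;
\item no two draws are leaves with a common ancestor of depth $j+1$.
\end{itemize}
Almost surely all three hold for all large $j$. Fix such a $j$, and a condensing as in the theorem. Sampled leaves have $\dne\le2^{-j}$, and sampled nodes have $\dne\ge2^{-j}$. So under either weighting, each negative prototype weighs at least as much as each positive one.

We claim that a positive prototype $p$ can win at a leaf $x$ only if the two share their ancestor of depth $j+1$. Suppose they do not. Then the path from $x$ to $p$ passes through the ancestor $v$ of $x$ of depth $j$. This node is in the sample, so its winner $q$ is negative, and
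\[
\frac{d(x,q)}{w(q)}\le\frac{d(x,v)}{w(q)}+\frac{d(v,q)}{w(q)}
\le\frac{d(x,v)}{w(p)}+\frac{d(v,p)}{w(p)}=\frac{d(x,p)}{w(p)} .
\]
If equality holds throughout, then $p$ and $q$ are tied at $v$, so $q$ has priority over $p$. In either case $p$ does not win at $x$.

By the claim, every sampled leaf must be a prototype, and there are $(\lambda+o(1))n_j$ such leaves. Also by the claim, the correctly classified leaves have mass at most $n_j/N_{j+1}\le2^{-j}$. The error is thus at least $\lambda-2^{-j}$.
\end{proof}

\section{Conclusions}

For a given number of prototypes, weights raise the leading term of the worst-case error by a factor of at most $3/2$, and this factor is approached as the number of prototypes grows. In return, they permit condensing that is Bayes consistent in every separable metric space, which unweighted condensing cannot achieve. Two questions remain open. We have not determined the second-order term in Theorem \ref{thm:sharp}. Also, the dimension in our lower bound grows with $n$, and the leading constant in a fixed Euclidean dimension may be smaller.

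\end{document}
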